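# When Token Selection Is Not Max-Margin: Theta Bodies in the Attention Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention is commonly described as a max-margin token selector: gradient descent can saturate the softmax along the solution of a hard-margin SVM. We determine all the directions along which it can select tokens with positive probability, for arbitrary keys. The answer is a semidefinite relaxation of the SVM optimality condition, in which the convex hull of the support vectors is replaced by their *theta body*. Consequently, margin maximization is guaranteed under every invertible key matrix exactly when the possible support sets are *2-level*. This holds for tokens drawn from a generically embedded vocabulary, and it fails once positional embeddings are added. With one-hot words and positions, logistic loss and zero initialization, gradient descent can select tokens with a margin exponentially smaller than the SVM margin of the same tokens. The exponential order is optimal.

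## 1 Introduction

Tarzanagh, Li, Zhang and Oymak [1] studied the attention model $f(X)=v^\top X^\top\mathbb S(Kp)$, where $\mathbb S$ is the softmax and $K$ holds the keys. They associated an SVM with each choice of one token per input. If the chosen tokens are locally optimal, gradient descent on $p$ converges in direction to the SVM solution, provided that it starts far out in a narrow cone around it. For keys in general position and distinct scores, they also showed that local regularization paths have no other limit directions.

Keys that come from text are far from general position. The same words and positions recur, so key differences satisfy exact linear relations however the embeddings are chosen. Wu et al. [5] point out that the results of [1] do not exclude other limits of gradient flow, and they exclude them in one data model. We ask what these other limits are.

> **Q:** When gradient descent teaches attention to select one token per input, along which directions can it do so, and how much margin can it lose?

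Our contributions are the following.

- **The attracting directions (Sec. 2).** The SVM solution is a combination of its support vectors with nonnegative weights. A direction attracts gradient descent, for a set of scores of positive measure, exactly when it is such a combination with *signed* weights whose second-moment matrix is positive definite on the span of their support (Theorems 1 and 2). This is membership in a theta body [7, 8]. The two conditions agree for every key matrix if and only if the support sets are 2-level (Theorem 3).

- **Words and positions (Sec. 3).** A shared vocabulary creates only relations that preserve margin maximization (Theorem 4). Positional embeddings let attention impose equality constraints that the selection does not require. This can cost an exponential factor in the margin, even from zero initialization (Theorem 5).

Section 4 gives small examples, Section 5 reviews earlier work, and Section 6 states the limitations. All proofs are in the appendix.

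### 1.1 Preliminaries

**Notations.** Norms are Euclidean or spectral. A *face* of a finite set $N$ is the intersection of $N$ with a nonempty face of $\operatorname{conv}N$, possibly all of $N$. We write $x\asymp y$ when $x/y$ lies between two positive constants.

**Problem definition.** Input $i\in[n]$ has a label $Y_i=\pm1$, tokens $x_{i\tau}$ and keys $k_{i\tau}\in\mathbb R^d$, where $\tau\in[T]$ and $T\ge2$. The head $v$ is fixed, and the *scores* are $\gamma_{i\tau}=Y_i\,v\cdot x_{i\tau}$. We study
$$
\mathcal L(p)=\frac1n\sum_{i=1}^n\ell\big(\gamma_i^\top\mathbb S(K_ip)\big),\qquad p(t+1)=p(t)-\eta\nabla\mathcal L(p(t)).\tag{ERM}
$$
As in [1], keys and values need not be tied, so $\gamma\in\mathbb R^{n\times T}$ is a free parameter. Our main counterexamples also hold in the tied model $K_i=X_i$.

**Assumption A.** The loss $\ell$ is twice continuously differentiable and $\ell'<0$.

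**Optimization.** Fix $\eta>0$. Scores are *admissible* if $\eta\sup_p\|\nabla^2\mathcal L(p)\|<1$. This is the usual step size condition, and it defines an open set containing $\gamma=0$.

**Token selection.** Fix indices $\alpha=(\alpha_i)_{i=1}^n$. A trajectory *selects* $\alpha$ if $\mathbb S(K_ip(t))_{\alpha_i}\to1$ for every $i$. Let
$$
A=\{k_{i\alpha_i}-k_{i\tau}: i\in[n],\ \tau\ne\alpha_i\}.
$$
The SVM of [1] is
$$
p^{\rm mm}=\arg\min\|p\|\quad\text{subject to}\quad a\cdot p\ge1\ \text{ for all }a\in A.\tag{ATT-SVM}
$$
We assume that it is feasible, since otherwise $\alpha$ is never selected.

A *separator* is a vector $w$ with $\min_{a\in A}a\cdot w=1$. Its *margin* is $1/\|w\|$ and its *neighbor set* is $N(w)=\{a\in A:a\cdot w=1\}$. By the KKT conditions,
$$
w=p^{\rm mm}\iff w\in\operatorname{cone}N(w)\iff w/\|w\|^2\in\operatorname{conv}N(w).\tag{1}
$$

## 2 Attracting Directions of Attention

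Near saturation, $\mathcal L$ is approximately a constant plus $\sum_{a\in A}c_ae^{-a\cdot p}$, where
$$
c_a=\frac1n\sum_{(i,\tau):\,k_{i\alpha_i}-k_{i\tau}=a}|\ell'(\gamma_{i\alpha_i})|\,(\gamma_{i\alpha_i}-\gamma_{i\tau}).\tag{2}
$$
In logistic regression the corresponding coefficients are positive. Here a suppressed token that outscores the selected one makes a negative contribution. This leads to signed multipliers.

### 2.1 A second-order condition on the limit

**Definition 1 (Stable Certificate).** A *stable certificate* of a separator $w$ is a vector $\lambda\in\mathbb R^{N(w)}$ such that $w=\sum_a\lambda_aa$ and
$$
H(\lambda):=\sum_a\lambda_a\,aa^\top
$$
is positive definite on $\operatorname{span}\{a:\lambda_a\neq0\}$.

**Theorem 1 (Limits of Gradient Descent).** *Fix arbitrary keys and suppose Assumption A holds. For almost every admissible $\gamma$ and almost every $p(0)$, the following is true. If gradient descent selects $\alpha$, then $p(t)/\log t$ converges to a separator $w$, and the limits*
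$$
\lambda_a=\lim_{t\to\infty}\eta t\,c_ae^{-a\cdot p(t)},\qquad a\in N(w),
$$
*exist and form a stable certificate of $w$.*

To see where the condition comes from, write $p(t)=w\log(\eta t)+r$. In logarithmic time, $r$ asymptotically follows the gradient flow of
$$
F(r)=w\cdot r+\sum_{a\in N(w)}c_ae^{-a\cdot r}.\tag{3}
$$
With $\lambda_a=c_ae^{-a\cdot r}$, the gradient of $F$ is $w-\sum\lambda_aa$ and its Hessian is $H(\lambda)$. Stability therefore constrains $H(\lambda)$, and it need not constrain the individual signs.

### 2.2 Attracting directions are points of theta bodies

**Definition 2 (Attracting Direction).** A unit vector $\bar w$ is *attracting* for $\alpha$ if the following set has positive Lebesgue measure: the pairs $(\gamma,p(0))$, with $\gamma$ admissible, for which gradient descent selects $\alpha$ and $p(t)/\|p(t)\|\to\bar w$.

Let $B$ be a finite subset of an affine hyperplane that misses the origin. Its (first) *theta body* is
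$$
\operatorname{TH}(B)=\operatorname{closure}\Big\{\sum_{a\in B}\lambda_aa:\ \sum_a\lambda_a=1,\ H(\lambda)\succeq0\Big\}.
$$
This is the moment description in [7, Corollary 2.9]. It contains $\operatorname{conv}B$, and it generalizes Lovász's relaxation of the stable set polytope.

**Theorem 2 (Characterization).** *Fix arbitrary keys and suppose Assumption A holds. For a unit vector $\bar w$, the following are equivalent.*

1. *$\bar w$ is attracting for $\alpha$.*
2. *$\bar w=w/\|w\|$ for a separator $w$ that has a stable certificate.*
3. *$\bar w=w/\|w\|$ for a separator $w$ such that $w/\|w\|^2\in\operatorname{relint}\operatorname{TH}(B)$ for some face $B$ of $N(w)$.*

*In this case the set of pairs in Definition 2 has nonempty interior.*

A polytope is the union of the relative interiors of its faces. Hence replacing $\operatorname{TH}$ by $\operatorname{conv}$ in the third statement gives exactly the SVM condition (1). In particular, the direction of $p^{\rm mm}$ is always attracting for suitable scores.

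### 2.3 When attention must maximize the margin

A neighbor set $N$ is *2-level* if every facet of $\operatorname{cone}N$ is cut out by a linear functional whose values on $N$ lie in $\{0,1\}$. Gouveia, Parrilo and Thomas [7, Section 4] proved that this is equivalent to $\operatorname{TH}(N)=\operatorname{conv}N$. The property is invariant under invertible linear maps. Theorem 2 turns it into a statement about training.

**Theorem 3 (Dichotomy).** *Suppose Assumption A holds. Fix keys $k_{i\tau}$ and indices $\alpha$, and train with the keys $Wk_{i\tau}$, where $W$ is a fixed invertible matrix.*

1. *If every neighbor set is 2-level, then for every $W$ the max-margin direction is the only attracting direction for $\alpha$.*
2. *Otherwise, for a nonempty open set of matrices $W$, some other direction is attracting for $\alpha$.*

Linearly independent neighbor sets are the simplest 2-level sets. For them, $H(\lambda)\succeq0$ just says $\lambda\ge0$. This explains why the relaxation is invisible in general position.

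## 3 Word Embeddings and Positional Embeddings

### 3.1 A shared vocabulary preserves the margin

**Theorem 4 (Words).** *Suppose Assumption A holds and every key is one of the word embeddings $e_1,\dots,e_V\in\mathbb R^d$. Assume that the embeddings are linearly independent, or that they avoid a certain null set, with $d$ arbitrary. Then for every dataset and every feasible $\alpha$, all neighbor sets are 2-level, and the max-margin direction is the only attracting direction.*

### 3.2 Positional embeddings can lose an exponential factor

Now let word $u$ at position $j$ be the token $e_u+\pi_j$. Assume that all word and position embeddings together are linearly independent, and let $\kappa$ be the condition number of the matrix $E$ having them as rows. One-hot embeddings have $\kappa=1$.

**Theorem 5 (Words and Positions).** *Take the logistic loss, $K_i=X_i$, and any $\eta>0$. In each of cases (a) and (b) there are a dataset with $T=2$, indices $\alpha$, a separator $w$ and a nonempty open set of heads $v$ with admissible scores, such that gradient descent from every $p(0)$ in a neighborhood of $0$ selects $\alpha$ and satisfies $p(t)/\log t\to w$.*

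*(a) Given $2$ positions and $3m+1$ words, with $m>8\kappa$, there are at most $5m+1$ inputs and*
$$
\operatorname{margin}(w)\le\frac{8\kappa}{m}\operatorname{margin}(p^{\rm mm}).
$$

*(b) Given $m+2$ positions and $6m+1$ words, with $2^m>7\kappa m^{3/2}$, there are at most $11m+1$ inputs and*
$$
\operatorname{margin}(w)\le\frac{6\kappa\sqrt m}{2^{m}}\operatorname{margin}(p^{\rm mm}).
$$

*(c) Each input in (b) occupies two positions. Fill the others with one additional word, counted in $\kappa$, so that $T=m+2$. The resulting keys have an attracting direction that obeys the bound in (b).*

Both margins refer to the same selected tokens, so this loss is distinct from the gap between local and global selections in [1]. In (a) and (b), the selected token has the highest score in every input but one.

The exponential order cannot be improved.

**Proposition 1.** *With orthonormal embeddings of $D$ words and positions in total, every attracting direction has margin at least $2^{-D}D^{-1}\operatorname{margin}(p^{\rm mm})$.*

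**Mechanism.** Let $\delta=\pi_1-\pi_0$ and $f=e_u-e_{u'}$. If position $1$ is selected, the sentences $uu'$, $u'u$ and $uu$ give the collinear differences $\delta\pm f$ and $\delta$. The theta body of three collinear points is their whole line. The selection only needs $|f\cdot w|\le\delta\cdot w-1$, but training can hold $f\cdot w=0$ against an arbitrarily large pull from the other inputs. It then solves
$$
w=\arg\min\|p\|\quad\text{subject to}\quad\delta\cdot p\ge1,\quad f_g\cdot p=0\ \ (g\in[P]),\quad b_j\cdot p\ge1\ \ (\text{all }j).\tag{TIED-SVM}
$$
Here $P\ge1$, the $f_g$ are differences of words, and the $b_j$ are differences of tokens.

**Lemma 1 (Attention Can Tie Words).** *Suppose that $\delta$, the $f_g$ and the $b_j$ are linearly independent, and that removing the constraint $\delta\cdot p\ge1$ lowers the optimum of (TIED-SVM). Then the convergence statement of Theorem 5 holds for its solution $w$. The dataset has one input for $\delta$, one for each $\delta\pm f_g$, and one for each member of a subset of the $b_j$.*

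## 4 Examples

**Three sentences.** Take two words A and B. Label AB and BA positive, and label AA negative. Choose embeddings with $f=(0,1)$ and $\delta=(\chi,2)$ in a common plane, where $\chi>0$ is small. Then
$$
A=\{(\chi,1),(\chi,2),(\chi,3)\},\qquad p^{\rm mm}=\frac{(\chi,1)}{1+\chi^2}.
$$
Lemma 1, with no $b_j$, gives heads for which gradient descent from zero has $w=(1/\chi,0)$. The only neighbor of $p^{\rm mm}$ has a lower score than the selected token. So the selection is locally optimal, and $p^{\rm mm}$ attracts its own cone by [1, Theorem 3]. From zero, the same tokens are selected along a direction almost orthogonal to $p^{\rm mm}$.

**Perfect graphs.** For each stable set $S$ of a graph, take an input whose selected key is $(1,\mathbf 1_S)$ and whose other key is $0$. The neighbor sets are the faces of the stable set polytope. They are all 2-level exactly when the graph is perfect [7, Section 4]. By Theorem 3, the max-margin direction is the only attracting one for every $W$ if and only if the graph is perfect.

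## 5 Related Work

**Implicit Regularization.** The decomposition $w\log t+r$ comes from Soudry et al. [9]. For homogeneous and nearly homogeneous networks, limit directions are KKT points of a margin problem [10, 11, 12]. These need not maximize the margin, because that problem is nonconvex [13]. Our margin problem is convex, and the new limits are not KKT points of it.

Our Lyapunov function is in the spirit of the monotone margin of [10]. The instability argument is the standard cone argument behind saddle avoidance [14, 15]. Our regularity condition includes a real form of Kouchnirenko's nondegeneracy [16].

**Attention Mechanism.** The SVM description of [1] was extended to self-attention in [2]. Global convergence to an SVM direction is known under assumptions such as nearly orthogonal tokens with equal non-optimal scores [3], or a convex next-token objective [4]. A conditional result for the square loss appears in [6].

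The closest work to Theorem 4 is [5]. It treats a high-dimensional vocabulary without positions, with one label-revealing word per input, and shows that the limit direction is max-margin if it exists. We know of no earlier characterization of the attracting directions for arbitrary keys.

**Theta Bodies.** Theta bodies and the characterization of their exactness are due to [7], building on [8]. The convex geometry in Theorem 3 is theirs. Our contribution is to identify these bodies with the attractors of training and to derive the consequences for attention.

## 6 Discussion

The implicit bias of token selection is governed by a semidefinite condition. It reduces to margin maximization on 2-level data, and it can be exponentially weaker with positional embeddings.

There are three limitations. First, we treat a fixed linear head and trajectories that select one token per input. Second, the positive results hold for almost every score array, and we do not claim that every tied family of scores avoids the exceptional set. Third, Theorem 5 is a worst-case result, and its open set of heads may be very small. How often such limits occur on natural data, or with a trained head, remains open.

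---

**Roadmap.** Appendix A collects facts about the risk near saturation. Appendix B proves Theorems 1–3. Appendix C proves the results on words and positions.

## A Addendum to Section 1

### A.1 The training risk near saturation

Put $q(p)=\sum_{a\in A}e^{-a\cdot p}$. A trajectory selects $\alpha$ if and only if $q(p(t))\to0$. With $a_{i\tau}=k_{i\alpha_i}-k_{i\tau}$, we have $\mathcal L(p)=\Psi\big((e^{-a\cdot p})_{a\in A}\big)$, where
$$
\Psi(z)=\frac1n\sum_i\ell\left(\frac{\gamma_{i\alpha_i}+\sum_{\tau\ne\alpha_i}\gamma_{i\tau}z_{a_{i\tau}}}{1+\sum_{\tau\ne\alpha_i}z_{a_{i\tau}}}\right).
$$
This function is $C^2$ on the nonnegative orthant, and $\partial_a\Psi(0)=c_a$. For $q=q(p)\le1$, the chain rule gives $\mathcal L(p)=\Psi(0)+O(q)$ and
$$
\nabla\mathcal L(p)=-\sum_ac_ae^{-a\cdot p}a+O(q^2),\qquad\nabla^2\mathcal L(p)=\sum_ac_ae^{-a\cdot p}aa^\top+O(q^2).\tag{4}
$$
The constants are locally uniform in $\gamma$.

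A linear map has closed range, which gives the following fact for any $B\subseteq A$.

**(CR)** If $e^{-a\cdot r_j}\to\zeta_a>0$ for all $a\in B$, then $\zeta_a=e^{-a\cdot r}$ on $B$ for a unique $r\in\operatorname{span}B$.

### A.2 Regular scores

Call a nonempty $B\subseteq A$ *flat* if the system $a\cdot w=1$, $a\in B$, has a solution. Let $w_B$ be its unique solution in $\operatorname{span}B$. Define
$$
g_B:\operatorname{span}B\to\operatorname{span}B,\qquad g_B(r)=\sum_{a\in B}c_ae^{-a\cdot r}a.
$$
Its Jacobian is $-H(\lambda)$, where $\lambda_a=c_ae^{-a\cdot r}$. Call $\gamma$ *regular* if $0$ and $w_B$ are regular values of $g_B$ for every flat $B$.

**Lemma 2.** *Almost every $\gamma$ is regular. For regular $\gamma$, we have $\|\nabla\mathcal L(p)\|\asymp q(p)$ whenever $q(p)$ is small enough.*

**Proof.** The map $(c,r)\mapsto g_B(r)$ is a submersion, because its derivative in $c$ is onto. By parametric transversality, $0$ and $w_B$ are regular values for almost every $c$. Once the selected scores are fixed, (2) is an affine surjection from the remaining scores to $c$. Fubini's theorem gives the first claim.

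If $g_B(r)=0$, then $H(\lambda)w_B=g_B(r)=0$, so the Jacobian is singular. Thus $g_B$ has no zeros when $\gamma$ is regular.

The upper bound on the gradient follows from (4). Suppose that $q_j=q(p_j)\to0$ and $\nabla\mathcal L(p_j)/q_j\to0$. Along a subsequence, $e^{-a\cdot p_j}/q_j\to\zeta_a$, and $\zeta$ has a nonempty support $B$. On $B$ we have $a\cdot p_j/\log(1/q_j)\to1$, so $B$ is flat, again because linear ranges are closed. Apply (CR) to $r_j=p_j+w_B\log q_j$. By (4), the resulting $r$ satisfies $g_B(r)=0$, a contradiction. ∎

## B Addendum to Section 2

### B.1 Proof of Theorem 1

Fix regular admissible scores. Steps 1–3 apply to every trajectory that selects $\alpha$, and all estimates are for large times.

**Step 1: $q_t:=q(p(t))\asymp1/t$.** Each step has length $O(q_t)$. Therefore $q_{t+1}=q_t(1+O(q_t))$, and $1/q_{t+1}\le1/q_t+C$. This gives the lower bound on $q_t$.

Let $D_t=\mathcal L(p(t))-\Psi(0)=O(q_t)$. The descent lemma and Lemma 2 give $D_t-D_{t+1}\ge C^{-1}q_t^2$. Since $D_t\to0$,
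$$
D_t\ge C^{-1}\sum_{j\ge0}(1/q_t+Cj)^{-2}\ge C^{-2}q_t.
$$
Hence $D_t\asymp q_t$. Now $1/D_{t+1}-1/D_t\ge(D_t-D_{t+1})/D_t^2$ is bounded below by a positive constant, so $q_t=O(1/t)$.

**Step 2: The direction converges.** Interpolate the iterates linearly in $t$, and use the time $s=\log(\eta t)$. Primes denote derivatives in $s$. Define
$$
z_a=e^{s-a\cdot p},\qquad g=\sum_ac_az_aa,\qquad\varphi=\sum_ac_az_a,\qquad\bar p=p/s.
$$
By Step 1 and (4), $\sum_az_a\asymp1$ and $p'=g+O(e^{-s})$. In particular $g$, $\varphi$ and $\bar p$ are bounded. Since $a\cdot p=s-\log z_a$ and $z_a\log z_a$ is bounded,
$$
\bar p\cdot g=\varphi+O(1/s),\qquad\varphi'=\varphi-\|g\|^2+O(e^{-s}),\qquad\bar p'=\frac{g-\bar p}{s}+O(e^{-s}).
$$
Combining these identities,
$$
\Big(\frac{\|\bar p\|^2}{2}+\frac\varphi s\Big)'=-\frac{\|g-\bar p\|^2}{s}+O(s^{-2}).
$$
The function being differentiated is bounded, so $\int^\infty\|g-\bar p\|^2\,ds/s<\infty$.

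Suppose $\bar p(s_j)\to w$ with $s_j\to\infty$. The last integral, taken over $[s_j,2s_j]$, tends to zero. By Cauchy–Schwarz, $\bar p$ varies by $o(1)$ on this interval. The interval also contains a time $s_j^*$ at which $g-\bar p=o(1)$.

Pass to a subsequence with $z(s_j^*)\to\zeta$, and let $B\neq\emptyset$ be the support of $\zeta$. From $a\cdot\bar p=1-s^{-1}\log z_a$, we get $a\cdot w\ge1$ on $A$, with equality on $B$. Moreover,
$$
w=\sum_{a\in B}c_a\zeta_aa.\tag{5}
$$
So $w$ is a separator and equals $w_B$. The limit set of $\bar p$ is therefore finite. It is also connected, so $\bar p\to w$.

**Step 3: The multipliers converge.** Let $N=N(w)$ and $r=p-sw$. Then $z_a=e^{-a\cdot r}$ on $N$, and $z_a=O(e^{-\nu s})$ off $N$ for some $\nu\in(0,1)$. With $F$ as in (3), $\nabla F(r)$ is bounded along the trajectory, and
$$
r'=-\nabla F(r)+O(e^{-\nu s}),\qquad F(r)'=-\|\nabla F(r)\|^2+O(e^{-\nu s}).
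$$
By (5), $w\cdot r=-\sum_{a\in B}c_a\zeta_a\log z_a$, which converges along the times $s_j^*$. Thus $F(r(s_j^*))$ is bounded, and $\int^\infty\|\nabla F(r)\|^2ds<\infty$. Each $z_a$ is Lipschitz in $s$, so the integrand is Lipschitz and tends to zero. Hence $g\to w$.

Now let $\zeta$ be any limit point of $z$, with support $B\subseteq N$. It satisfies (5), so $w=w_B$. By (CR), it corresponds to a solution of $g_B(r)=w_B$. By regularity, these solutions are isolated.

Thus $\zeta$ belongs to a countable set $Z$ that does not depend on the initialization. The limit set of $z$ is connected and countable, so $z\to\zeta$. Put $\lambda_a=c_a\zeta_a$. Then $w=\sum\lambda_aa$, and regularity says that $H=H(\lambda)$ is nonsingular on $\operatorname{span}B$.

**Step 4: Negative eigenvalues occur on a null set.** Fix $\zeta\in Z$ whose matrix $H$ has a negative eigenvalue. Let $\Pi_-$ project onto the sum of the negative eigenspaces, on which $H\preceq-\beta I$ for some $\beta>0$. Put $\Pi_+=I-\Pi_-$.

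Let $S_{t_0}$ be the set of positions at time $t_0$ of trajectories for which $z\to\zeta$ and $|z_a-\zeta_a|\le\epsilon$ for all $a$ and all $t\ge t_0$. Take two such trajectories, with difference $\Delta_t$. The function $e^{-a\cdot p}$ is monotone on the segment joining them, so the same bound holds along that segment. If $\epsilon$ is small and $t_0\ge\|H\|$ is large, (4) gives
$$
\Delta_{t+1}=\Delta_t-t^{-1}(H+\mathcal E_t)\Delta_t,\qquad\|\mathcal E_t\|\le\beta/8.
$$
For $x_t=\|\Pi_-\Delta_t\|$ and $y_t=\|\Pi_+\Delta_t\|$, it follows that
$$
x_{t+1}-y_{t+1}\ge x_t-y_t+\frac\beta tx_t-\frac{\beta}{4t}(x_t+y_t).
$$
If $x_t>y_t$, the right side is at least $(1+\frac\beta{2t})(x_t-y_t)$, so $x_t\to\infty$. This is impossible, because $a\cdot\Delta_t\to0$ for $a\in B$ and the range of $\Pi_-$ lies in $\operatorname{span}B$.

Hence $x_{t_0}\le y_{t_0}$. So $S_{t_0}$ is a Lipschitz graph over a subset of a proper subspace, and it is null. By admissibility, the gradient descent map is $C^1$ with invertible Jacobian, so preimages of null sets are null. Taking the union over $t_0$ and $\zeta$ completes the proof. ∎

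### B.2 A trapping lemma

The constants in the next lemma are uniform in the step size. This uniformity will let us start from zero in Theorem 5.

**Lemma 3.** *Let $\lambda$ be a stable certificate of $w$ whose support $B$ is a face of $N=N(w)$. Let $c^\circ\in\mathbb R^A$ equal $\lambda$ on $B$ and be positive elsewhere. There are $\rho\in(0,1)$ and $r^\circ\in\mathbb R^d$, with $r^\circ=0$ if $B=N$, such that the following holds for every $C_0$ and all sufficiently large $\theta_0$.*

*Suppose that $\|c-c^\circ\|\le\rho$, that $0<\eta'\le1$, and that*
$$
\Big\|G(p)+\sum_{a\in A}c_ae^{-a\cdot p}a\Big\|\le C_0\,q(p)^2\quad\text{whenever }q(p)\le1.\tag{6}
$$
*If $\|p_0-w\log\theta_0-r^\circ\|\le\rho$, then the iterates $p_{t+1}=p_t-\eta'G(p_t)$ satisfy $p_t/\log t\to w$.*

**Proof.** Let $\Pi$ project onto $\operatorname{span}B$. Split (3) as
$$
F(r)=F_B(r)+\sum_{a\in N\setminus B}c_ae^{-a\cdot r},
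$$
where $F_B$ depends only on $\Pi r$. For $c=c^\circ$, the origin is a nondegenerate local minimum of $F_B$ on $\operatorname{span}B$. Call its value $F_0$. Choose $R,\beta>0$ so that $F_B\ge F_0$ when $\|\Pi r\|\le2R$, and $F_B\ge F_0+4\beta$ on the shell $R\le\|\Pi r\|\le2R$.

Since $B$ is a face, some vector is orthogonal to $B$ and positive on $N\setminus B$. A large multiple $r^\circ$ of it has $F(r^\circ)<F_0+\beta$. Choose $\rho<R$ so small that, for all $\|c-c^\circ\|\le\rho$:

- $F\le F_0+\beta$ within distance $\rho$ of $r^\circ$;
- $F_B\ge F_0-\beta$ when $\|\Pi r\|\le2R$, and $F_B\ge F_0+3\beta$ on the shell;
- $c_a\ge c_a^\circ/2$ on $N\setminus B$.

Let $U=\{r:\|\Pi r\|\le R,\ F(r)\le F_0+2\beta\}$. On $U$, all the terms $e^{-a\cdot r}$ with $a\in N$ are bounded. For $a\notin B$ this follows from $c_ae^{-a\cdot r}\le3\beta$. Thus $\nabla F$ and $\nabla^2F$ are bounded within distance $1$ of $U$, uniformly in $c$.

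Put $\theta_t=\theta_0+\eta't$, $h_t=\eta'/\theta_t$ and $r_t=p_t-w\log\theta_t$. Choose $\nu\in(0,\frac12)$ with $a\cdot w\ge1+2\nu$ off $N$. We prove by induction that
$$
r_t\in U,\qquad\|r_t-r^\circ\|\le2+\sqrt{6\beta\log\theta_t}.\tag{7}
$$
This holds at $t=0$. Assume it up to time $t$, and let $j\le t$. For $a\notin N$,
$$
\theta_je^{-a\cdot p_j}\le\theta_j^{-2\nu}e^{C(1+\sqrt{\log\theta_j})}.
$$
For large $\theta_0$ we therefore have $q(p_j)\le C/\theta_j$, and (6) gives
$$
r_{j+1}=r_j-h_j\big(\nabla F(r_j)+\varepsilon_j\big),\qquad\|\varepsilon_j\|\le\theta_j^{-\nu}.
$$
These steps are shorter than $\min(1,R)$. By Taylor's theorem,
$$
F(r_{j+1})\le F(r_j)-h_j\|\nabla F(r_j)\|^2+Ch_j\theta_j^{-\nu}.
$$
Moreover, $\sum_jh_j\theta_j^{-\nu}=O(\theta_0^{-\nu})$, uniformly in $\eta'$.

For large $\theta_0$, summing gives $F(r_{t+1})\le F_0+2\beta$. So $r_{t+1}$ avoids the shell and lies in $U$. Since $F\ge F_0-\beta$ on $U$, the same sum gives $\sum_{j\le t}h_j\|\nabla F(r_j)\|^2\le3\beta$. Also $\sum_{j\le t}h_j\le2\log\theta_{t+1}$. Cauchy–Schwarz now yields the second part of (7) at time $t+1$.

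Finally, (7) implies $p_t/\log t\to w$. ∎

### B.3 Proof of Theorem 2

**(1) implies (2).** This follows from Theorem 1 and Fubini's theorem.

**Reduction to faces.** Let $\lambda$ be a stable certificate with support $B_0$, and let $B$ be the smallest face of $N(w)$ containing $B_0$. The barycenter of $B_0$ lies in $\operatorname{relint}\operatorname{conv}B$. Hence $\sum_{a\in B_0}a=\sum_{a\in B}\mu_aa$ with all $\mu_a>0$.

For small $\epsilon>0$, the weights $\lambda-\epsilon\mathbf 1_{B_0}+\epsilon\mu$ represent $w$ and have support $B$. Their matrix is the sum of $H(\lambda-\epsilon\mathbf 1_{B_0})\succeq0$ and $\epsilon H(\mu)$, so it is positive definite on $\operatorname{span}B$. We may therefore assume that the support is a face.

**(2) is equivalent to (3).** Uniform weights on $B$ give a matrix that is positive definite on $\operatorname{span}B$. So the relative interior of $\{\lambda:\sum\lambda_a=1,\ H(\lambda)\succeq0\}$ consists of those weights whose matrix is positive definite there. Linear images of convex sets preserve relative interiors, and taking closures does not change them. These weights therefore represent exactly $\operatorname{relint}\operatorname{TH}(B)$. Any representation $w=\sum\lambda_aa$ over $N(w)$ has $\sum\lambda_a=\|w\|^2$, so rescaling gives the equivalence.

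**(2) implies (1).** Take $c^\circ$ as in Lemma 3. Choose scores $\gamma^\circ$ with $\gamma^\circ_{i\alpha_i}=0$ whose coefficients (2) are $c^\circ$. The scores $\epsilon\gamma^\circ$ then have coefficients $\epsilon c^\circ$. Fix $\epsilon\le1/\eta$ small enough that they are admissible.

For all $\gamma$ near $\epsilon\gamma^\circ$, the field $G=\nabla\mathcal L/\epsilon$ satisfies (6) with a common $C_0$ and coefficients within $\rho$ of $c^\circ$. Lemma 3, with $\eta'=\epsilon\eta$, gives a ball of initializations from which $p(t)/\log t\to w$. These trajectories select $\alpha$ because $w$ is a separator. ∎

### B.4 Proof of Theorem 3

The neighbor sets of the transformed keys are the images under $W$ of the original neighbor sets.

**Case 1: All neighbor sets are 2-level.** Work with the transformed keys, and let $\lambda$ be a stable certificate of $w$. If $y$ takes values in $\{0,1\}$ on $N(w)$, then
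$$
y\cdot w=\sum_a\lambda_a(y\cdot a)=\sum_a\lambda_a(y\cdot a)^2\ge0.
$$
Thus $w\in\operatorname{span}N(w)$ satisfies every facet inequality of $\operatorname{cone}N(w)$. By (1), $w=p^{\rm mm}$.

**Case 2: An original neighbor set $N=N(w_0)$ is not 2-level.** Some facet functional $y\in\operatorname{span}N$ is nonnegative on $N$ and has $0<y\cdot a_1<y\cdot a_2$ for two points of $N$. Choose $\rho$ strictly between the ratio $(y\cdot a_2)/(y\cdot a_1)$ and its square.

Give weight $-\rho$ to $a_1$, weight $1$ to $a_2$, weight $M$ to each point of the facet, and weight $0$ to the rest. For $z=\sum\lambda_aa$ we obtain
$$
y\cdot z<0,\qquad y^\top H(\lambda)y>0.
$$
The facet contributes $M$ times a positive semidefinite matrix whose kernel in $\operatorname{span}N$ is $\mathbb Ry$. Hence $H(\lambda)$ is positive definite on $\operatorname{span}N$ for large $M$. It follows that $w_0\cdot z=\sum\lambda_a(w_0\cdot a)^2>0$.

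Define the positive definite matrix $W$ by
$$
W^2=\frac{w_0w_0^\top}{w_0\cdot z}+I-\frac{zz^\top}{\|z\|^2}.
$$
Then $W^2z=w_0$. So $w=Wz$ is a separator of $WA$ with neighbor set $WN$ and stable certificate $\lambda$. It lies outside $\operatorname{cone}(WN)$ because $y\cdot z<0$. By Theorem 2 and (1), its direction is attracting and is not max-margin.

The least-norm solution of $(Wa)\cdot w=1$, $a\in N$, depends continuously on $W$. For nearby $W$ it is represented by nearby weights, and all the strict inequalities above persist. This proves openness. ∎

## C Addendum to Section 3

### C.1 Proof of Theorem 4

Let $N$ be a neighbor set. Draw an edge $u\to u'$ between words whenever $e_u-e_{u'}\in N$, and take a spanning forest of the underlying graph.

The vectors of the forest edges are linearly independent. This is clear for linearly independent embeddings. Otherwise, the edge vectors of any fixed forest are a surjective linear image of the embeddings. Outside a null set, any $d$ or fewer of them are therefore linearly independent, and no $d+1$ lie on an affine hyperplane. Since $N$ lies on an affine hyperplane, the claim follows.

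Every other edge is a signed sum of forest edges. Hence, for any real function $h$ on words, some vector $y$ satisfies $y\cdot(e_u-e_{u'})=h(u)-h(u')$ on all edges.

Now let $y$ be nonnegative on $N$. For $\theta\in\mathbb R$, let $y_\theta$ realize the function $h(u)=\mathbf 1\{y\cdot e_u>\theta\}$. Each $y_\theta$ takes values in $\{0,1\}$ on $N$, and $y\cdot a=\int y_\theta\cdot a\,d\theta$ for $a\in N$.

A facet functional spans an extreme ray of the dual cone in $\operatorname{span}N$. It is therefore proportional on $N$ to some $y_\theta$. So $N$ is 2-level, and Theorem 3 applies. ∎

### C.2 Proof of Lemma 1

**Step 1: The certificate.** The KKT conditions of (TIED-SVM) give
$$
w=\Lambda\delta+\sum_g\mu_gf_g+\sum_j\nu_jb_j,\qquad\Lambda\ge0,\quad\nu_j\ge0.
$$
We have $\Lambda>0$, since otherwise $w$ would remain optimal without the first constraint. Discard the $b_j$ with $\nu_j=0$, and let $A$ consist of $\delta$, the $\delta\pm f_g$ and the remaining $b_j$. By complementary slackness, $N(w)=A$. For a large $M$, set
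$$
\lambda_{\delta\pm f_g}=M\pm\mu_g/2,\qquad\lambda_\delta=\Lambda-2PM,\qquad\lambda_{b_j}=\nu_j.
$$
Then $\lambda_\delta<0$, all other weights are positive, and $\sum\lambda_aa=w$. Moreover,
$$
y^\top H(\lambda)y=\Lambda(\delta\cdot y)^2+2\sum_g\mu_g(\delta\cdot y)(f_g\cdot y)+2M\sum_g(f_g\cdot y)^2+\sum_j\nu_j(b_j\cdot y)^2.
$$
This form is positive definite on $\operatorname{span}A$ once $2M\Lambda>\sum_g\mu_g^2$. So $\lambda$ is a stable certificate. This step uses only feasibility and $\Lambda>0$, not linear independence.

**Step 2: The dataset and the head.** For each $a\in A$, take an input whose selected token minus its other token is $a$. For $\delta\pm f_g$, place the two words of $f_g$ at positions $0$ and $1$, in both orders. For $\delta$, place one word at both positions. Give the input of $\delta$ the label $Y_\delta=-1$, and give all others the label $Y_a=1$.

By linear independence, there is a vector $v_0$ with inner product $1$ with every word and $0$ with every position. There is also a vector $v_1$ with
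$$
v_1\cdot\delta=M,\qquad v_1\cdot f_g=\mu_g/2,\qquad v_1\cdot b_j=\nu_j.
$$
Define $\omega$ by $e^\omega=2P-\Lambda/M$, and put $v=\omega v_0+\epsilon v_1$. The logistic loss has $\ell'(-\omega)/\ell'(\omega)=e^\omega$, so
$$
Y_a(v_1\cdot a)\,\frac{\ell'(Y_a\omega)}{\ell'(\omega)}=\lambda_a\quad\text{for every }a\in A.\tag{8}
$$
The Hessian of $\mathcal L$ is uniformly $O(\epsilon)$, so the scores are admissible for small $\epsilon$. The selected token has the higher score in every input except that of $\delta$.

**Step 3: The trajectory from zero.** Let $\sigma$ be the sigmoid, and let $x_a$ be the selected token of input $a$. Put $G_\epsilon=n\nabla\mathcal L/(\epsilon|\ell'(\omega)|)$ and $\eta'=\eta\epsilon|\ell'(\omega)|/n$. Gradient descent is the iteration $p\mapsto p-\eta'G_\epsilon(p)$, where
$$
G_\epsilon(p)=-\sum_aY_a(v_1\cdot a)\,\frac{\ell'\big(Y_a\omega+\epsilon Y_a[v_1\cdot x_a-(v_1\cdot a)\sigma(-a\cdot p)]\big)}{\ell'(\omega)}\,\sigma'(a\cdot p)\,a.
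$$
Since $\sigma'(x)=e^{-x}+O(e^{-2x})$ for $x\ge0$, this field satisfies (6) with $C_0$ independent of small $\epsilon$. By (8), its coefficients tend to $\lambda$ as $\epsilon\to0$. Also $G_\epsilon$ converges uniformly to the Lipschitz field
$$
G_0(p)=-\sum_a\lambda_a\sigma'(a\cdot p)a.
$$

Because $a\cdot w=1$ on $A$, we have $-G_0(\xi w)=\sigma'(\xi)w$. The solution of $dp/d\theta=-G_0(p)$ from zero is therefore $\xi(\theta)w$, where $2\xi+2\sinh\xi=\theta$. In particular, $\xi(\theta)-\log\theta\to0$.

Apply Lemma 3 with $B=N=A$ and $r^\circ=0$, allowing some slack in $C_0$. Fix a sufficiently large $\theta_0$ with $|\xi(\theta_0)-\log\theta_0|\,\|w\|<\rho/2$. By convergence of Euler's method on a bounded time interval, iterate number $\lceil\theta_0/\eta'\rceil$ tends to $\xi(\theta_0)w$ as $\epsilon\to0$.

For a small fixed $\epsilon$, this iterate lies strictly within distance $\rho$ of $w\log\theta_0$, and Lemma 3 gives $p(t)/\log t\to w$. The iterate and the coefficients depend continuously on $(v,p(0))$. Hence the conclusion holds on a neighborhood of $(\omega v_0+\epsilon v_1,0)$. ∎

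### C.3 Proof of Theorem 5

Write $\delta_j=\pi_j-\pi_0$, so that $\delta=\delta_1$. For a vector $p$, write $h(u)=e_u\cdot p$ and $d_j=\delta_j\cdot p$.

We describe vectors by their logits $Ep$, and unspecified logits are zero. Any logit vector is attained. The least norm attaining it lies between its length divided by $\sigma_{\max}(E)$ and its length divided by $\sigma_{\min}(E)$.

Both constructions use words $u_1,\dots,u_{L+1}$ and $u_i',u_i''$ for $i\in[L]$. The vectors $f_g$ tie $u_i'$ to $u_i''$ and $u_i''$ to $u_{i+1}$. Consider the logits
$$
h(u_i)=2,\qquad h(u_i')=-2,\qquad h(u_i'')=0,\qquad\pi_0\cdot p=-3.\tag{9}
$$
They give $d_j=3$ and $|f_g\cdot p|=2$, so they satisfy the SVM constraints for $\delta$ and $\delta\pm f_g$. Their squared length is $8L+13$.

**(a)** Take $L=m$ and $b_i=e_{u_i}-e_{u_i'}-\delta$ for $i\in[m]$. The word parts of the $b_i$ and $f_g$ are the edges of a path. So these vectors and $\delta$ are linearly independent.

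In (TIED-SVM) we have $h(u_i)-h(u_{i+1})\ge1+d_1\ge2$. Therefore
$$
\|Ew\|^2\ge\frac1{m+1}\sum_{i<j}\big(h(u_i)-h(u_j)\big)^2\ge\frac{m^3}3.
$$
Without the constraint on $\delta$, the single logit $\pi_0\cdot p=1$ is feasible. Since $m>8\kappa$, this lowers the optimum, and Lemma 1 applies.

The logits (9) give $b_i\cdot p=1$, so they are feasible for (ATT-SVM). Hence
$$
\frac{\|p^{\rm mm}\|}{\|w\|}\le\kappa\sqrt{\frac{21m}{m^3/3}}\le\frac{8\kappa}m.
$$

**(b)** Take $L=2m$ and use the token differences
$$
b_i=e_{u_i}-e_{u_i'}-\delta_{\lceil i/2\rceil}\quad(i\in[2m]),\qquad\tilde b_j=e_{u_{2j+1}}-e_{u_{2j-1}}+\delta_{j+1}\quad(j\in[m]).
$$
Arbitrary values can be prescribed for all the constraints of (TIED-SVM). First choose $d_1$, then the word logits up to $u_3$, then $d_2$, and so on. So the constraint vectors are linearly independent.

In (TIED-SVM) we have $d_1\ge1$ and
$$
d_{j+1}\ge1+h(u_{2j-1})-h(u_{2j+1})\ge1+2(1+d_j).
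$$
Thus $d_{m+1}\ge2^{m+2}-3$, and $\|Ew\|\ge d_{m+1}/\sqrt2\ge2^m$.

Without the constraint on $\delta$, the logits
$$
\pi_0\cdot p=3,\qquad h(u_i)=2(i-m-1),\qquad h(u_i')=h(u_i'')=h(u_{i+1})\tag{10}
$$
are feasible. Their squared length is at most $9+4m^2(6m+1)\le49m^3$. Since $2^m>7\kappa m^{3/2}$, this lowers the optimum, and Lemma 1 applies.

The logits (9) give $b_i\cdot p=1$ and $\tilde b_j\cdot p=3$, and their squared length is $16m+13\le36m$. Hence $\|p^{\rm mm}\|/\|w\|\le6\kappa\sqrt m\,2^{-m}$.

**(c)** Append to the list of the $b_j$ all key differences that involve the padding word. Before doing so, discard the constraints discarded in Lemma 1. They have zero multipliers, so discarding them leaves the optimum in (b) unchanged. Appending constraints can only raise it.

Extend (9) by the padding logit $-3$, and extend (10) by the padding logit $-2m-4$. Both extensions satisfy the new constraints. Since $m\ge2$, their squared lengths remain at most $36m$ and $49m^3$, respectively. The enlarged (TIED-SVM) is feasible, because the padding logit can be arbitrarily negative.

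As in (b), removing the constraint on $\delta$ lowers its optimum. Step 1 of the proof of Lemma 1 then gives a stable certificate of its solution, which is a separator of the padded keys. Theorem 2 shows that its direction is attracting, and the norm comparison is the same as in (b). ∎

### C.4 Proof of Proposition 1

By Theorem 2, an attracting separator $w$ lies in $\operatorname{span}N(w)$. Choose a basis of this span from $N(w)$, of size $r\le D$, and let $\Gamma$ be its Gram matrix. Then $\|w\|^2=\mathbf 1^\top\Gamma^{-1}\mathbf 1$.

The matrix $\Gamma$ is integral and positive definite, with diagonal entries at most $4$. So $\det\Gamma\ge1$, and Hadamard's inequality bounds each diagonal entry of $\Gamma^{-1}$ by $4^{r-1}$. Positive definiteness gives the same bound on the absolute value of every entry. Hence $\|w\|\le D\,2^{D-1}$.

Every $a\in A$ has $\|a\|\le2$, so $\|p^{\rm mm}\|\ge1/2$. Dividing the two bounds gives the claim. ∎
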